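\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Simplified Condition For Quantile Regression With GARCH Predictors: Validity Under Light Tails And Failure Under Student $t$ Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}
\textbf{Abstract}
\end{center}
A quantile regression is identified by a restriction on its error given the predictor. Peng and Qi (2025) asked whether, for a heteroscedastic predictor, this is equivalent to the same restriction given the predictor's standardized innovation. Their positive answer requires all moments of the volatility, which rules out every GARCH model with unbounded innovations. We show that in these models the answer depends on the innovation law. For light-tailed innovations, we prove the equivalence for a large class of ARMA-GARCH(1,1) and unit root predictors, with no moment condition on the volatility. For Student $t$ innovations with any degrees of freedom, we prove that it fails in every nondegenerate stationary MA(1)-ARCH(1) model and in the double autoregressive model.
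\end{quote}

\section{Introduction}

Quantile regression describes a conditional quantile of a response as a function of predictors; see Koenker (2005). In finance it is used to study long-run relations and predictability, as in Xiao (2009) and Lee (2016), and to measure systemic risk, as in Adrian and Brunnermeier (2016). The predictors in such studies are serially dependent and heteroscedastic, and their shocks need not be independent of the regression error. A model with these features is
\begin{equation}\label{QR}
\left\{\begin{array}{l}
Y_t=\alpha_q+\beta_qX_t+U_t,\quad X_t=\mu+\rho X_{t-1}+e_t,\quad e_t=\sum_{j=0}^\infty c_jV_{t-j},\\[2pt]
V_t=\sigma_t\eta_t,\quad U_t=\sigma_{t,y}\varepsilon_t,
\end{array}\right.
\end{equation}
where $c_0=1$ and the volatilities are positive. The vectors $(\varepsilon_t,\eta_t)$ are identically distributed, and each is independent of the past, in which we include $\sigma_t$ and $\sigma_{t,y}$. For $q\in(0,1)$, the usual identification condition is
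\begin{equation}\label{con1}
\P(U_t\le0|X_t)=q.
\end{equation}
It involves the volatility and the whole history of the predictor. It is implied by the simplified condition
\begin{equation}\label{con3}
\P(\varepsilon_t\le0|\eta_t)=q,
\end{equation}
which involves a single pair of innovations. Peng and Qi (2025) asked whether \eqref{con1} implies \eqref{con3}.

Write $X_t=\sigma_t\eta_t+W_t$, where $W_t$ depends on the past. Peng and Qi proved the implication under mild conditions when either $\sigma_t$ or $W_t$ is constant. When both are random, they assumed that $\eta_t$ has a moment-generating function and that $\sigma_t$ and $W_t$ have all moments. Now consider the standard volatility model, the GARCH(1,1) model of Bollerslev (1986):
\begin{equation}\label{garch}
\sigma_t^2=\omega+\alpha V_{t-1}^2+\beta\sigma_{t-1}^2,\qquad \omega,\alpha>0,\quad\beta\ge0,\quad \E\ln(\beta+\alpha\eta_t^2)<0.
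\end{equation}
The last inequality is Nelson's (1990) condition for strict stationarity, and we always take the stationary solution. If $\eta_t$ is unbounded, then $\sigma_t$ has only finitely many moments. Its tail is typically a power law; see Kesten (1973) and Goldie (1991). So the question was left open even for normal innovations.

In this paper we show that both answers occur. First, suppose that the law of $\eta_t$ is determined by its moments, as it is when the moment-generating function exists. Under \eqref{garch}, with no moment condition on $\sigma_t$ or $X_t$, Theorems~\ref{thm1} and~\ref{thm2} show that \eqref{con1} at any single date is equivalent to \eqref{con3} for each of the following predictors:
\begin{itemize}
\item every stationary ARMA(1,1) predictor with $\rho^2<\beta$, when $\eta_t$ is symmetric;
\item stationary ARMA predictors of any order whose inverse autoregressive roots have modulus less than $\sqrt\beta$, apart from an explicit null set of autoregressive coefficients;
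\item every predictor started from a constant $X_0$, with any $\rho$ including the unit root, when $\beta>0$ and $e_t$ is a finite moving average;
\item every MA(1) predictor, including the ARCH(1) case $\beta=0$.
\end{itemize}
The proof replaces the infinite moments of $\sigma_t$ by the analytic continuation of $\E(\sigma_t^s)$. The key fact is that this continuation has no positive real zero.

Second, suppose that $\eta_t$ has a Student $t$ distribution, and consider
\begin{equation}\label{dar}
X_t=\frac{\mu}{1-\rho}+R_t+c_1R_{t-1},\qquad R_t=\rho R_{t-1}+V_t,\qquad\sigma_t^2=\omega+\alpha R_{t-1}^2,
\end{equation}
where $\omega,\alpha>0$, $|\rho|<1$, $\E\ln|\rho+\sqrt\alpha\eta_t|<0$, and $\{R_t\}$ is stationary. This is model \eqref{QR} with $e_t=V_t+c_1V_{t-1}$. For $\rho=0$ it is the MA(1)-ARCH(1) model. For $\mu=c_1=0$ it is the double autoregressive model studied by Borkovec and Kl\"uppelberg (2001) and Ling (2004). Theorem~\ref{thm3} shows that \eqref{con1} does not imply \eqref{con3}, for any degrees of freedom and any parameter values, except in the degenerate case $\rho+c_1=0$. Thus the question of Peng and Qi has a negative answer in general. In the MA(1)-ARCH(1) model with $c_1\ne0$, the equivalence always holds for normal innovations and always fails for Student $t$ innovations. We do not settle stationary autoregressions under \eqref{garch} with $\rho^2\ge\beta$, or Student $t$ innovations with $\beta>0$.

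The problem is one of bounded completeness. With $g(\eta_t)=\P(\varepsilon_t\le0|\eta_t)-q$, condition \eqref{con1} says that $\E\{g(\eta_t)|X_t\}=0$, and \eqref{con3} says that $g(\eta_t)=0$. For completeness in location families and in instrumental variable models, see Mattner (1993), D'Haultfoeuille (2011), and Hu and Shiu (2018). We know of no earlier result that covers the models above. Several of our tools are known. The comparison of lowest moments comes from Lemma~3 of Peng and Qi (2025). Continuing a Mellin transform past the tail index by means of a fixed point equation appears, for example, in Alsmeyer, Damek and Mentemeier (2013). The passage from poles to asymptotic expansions is described by Flajolet, Gourdon and Dumas (1995), and the reduction of Abel equations to equations of the second kind by Gorenflo and Vessella (1991).

\section{Main Results}

We prove five lemmas and then three theorems. Lemmas~\ref{lem1}--\ref{lem3} lead to the positive results, and Lemmas~\ref{lem4} and~\ref{lem5} to the negative one. The letter $C$ denotes constants that may change from line to line.

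For the first three lemmas, assume \eqref{garch} and write
\[
X_t=\text{constant}+V_t+\sum_{j\ge1}b_jV_{t-j},\qquad b(z)=1+\sum_{j\ge1}b_jz^j.
\]
For a stationary predictor, $b(z)=(1-\rho z)^{-1}\sum c_jz^j$. For a predictor started from a constant $X_0$ and a fixed $t\ge1$, $b(z)=(1+\rho z+\cdots+\rho^{t-1}z^{t-1})\sum c_jz^j$. We use the following conditions.

\smallskip
\noindent (C1): $p:=\sup\{s\ge0:\E|\eta_t|^s<\infty\}$ is positive, possibly infinite.

\noindent (C2): Either $\beta>0$ and $b$ is a rational function whose poles $1/\lambda_1,\dots,1/\lambda_m$, if any, satisfy $|\lambda_i|^2<\beta$; or $\beta=0$ and $b(z)=1+b_1z$.
\smallskip

By rescaling we take $\omega=1$. Put $\eta=\eta_t$, $Z=\sigma_t\ge1$, $A=A_t=\beta+\alpha\eta_t^2$, and
\[
a(s)=\E(A^{s/2}),\qquad\kappa=\sup\{s\in(0,p):a(s)<1\}.
\]
Since $\E\ln A<0$ and $a$ is convex, we have $\beta<1$, $\kappa>0$, and $a<1$ on $(0,\kappa)$. If $\kappa<p$, then $a(\kappa)=1$ and $a'>0$ on $[\kappa,p)$. The series $Z^2=1+\sum_{n\ge1}A_{t-1}\cdots A_{t-n}$ shows that $\E(Z^s)<\infty$ for $s<\kappa$.

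By (C2) we can write $b_j=\bm u^\top F^{j-1}\bm v$ for $j\ge1$, with real vectors $\bm u$ and $\bm v\ne0$ and a real matrix $F$ whose eigenvalues lie in $\{0,\lambda_1,\dots,\lambda_m\}$. When $\beta>0$, we choose the basis so that the Euclidean operator norm $\varrho=\|F\|$ is less than $\sqrt\beta$. Then
\begin{equation}\label{contr}
\varrho^ra(s-r)<1\qquad\text{for } r\ge0 \text{ and } 0<s<r+\kappa.
\end{equation}
This is clear for $s\ge r$, and for $s<r$ the left side is at most $(\varrho/\sqrt\beta)^r$. When $\beta=0$, we take $F=0$ and read $\varrho^2/\beta$ as $0$.

Let $S_t=\sum_{j\ge1}F^{j-1}\bm vV_{t-j}$ and $\Theta=S_t/Z$. Then $X_t=\text{constant}+Z(\eta+\bm u^\top\Theta)$ and
\begin{equation}\label{rec}
\sigma_{t+1}^2-1=AZ^2,\qquad S_{t+1}=Z(F\Theta+\eta\bm v).
\end{equation}
Let $B$ be the closed ball about the origin of radius $r_0=|\bm v|\{\alpha(1-\varrho^2/\beta)\}^{-1/2}$. Because $Z^2-1\ge\alpha\sum_{j\ge1}\beta^{j-1}V_{t-j}^2$, the Cauchy--Schwarz inequality gives $|\Theta|\le r_0\sqrt{1-Z^{-2}}$. It also gives $|F\theta+\eta\bm v|\le r_0\sqrt A$ for $\theta\in B$. For a continuous function $h$ on $B$ and $\Re s<\kappa$, define
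\[
\M_s(h)=\E\{Z^sh(\Theta)\},\qquad M_j(s)=\M_s\big((\bm u^\top\theta)^j\big).
\]
For a non-integer $r>0$, let $C^r$ be the H\"older space of complex functions on $B$, and let $H_r=\{s\in\mathbb C:\Re s<\min(p,r+\kappa)\}$. We say that a meromorphic function has \emph{order at most $d$} at $s_0$ if its product with $(s-s_0)^d$ is holomorphic there.

\begin{lemma}\label{lem1}
Under (C1) and (C2), $\M_s$ extends to a meromorphic function on $H_r$ with values in the dual of $C^r$. In particular, $\M_s(h)$ is meromorphic on $\Re s<p$ for smooth $h$. The extension has order at most $d\ge0$ at $s_0\in H_r$ provided that
\begin{equation}\label{order}
\M_s(Q)\text{ has order at most $d$ at } s_0,s_0-2,s_0-4,\dots\text{ for every polynomial }Q.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n=\lfloor r\rfloor$. Only $\Re s>0$ needs attention. For $0<\Re s<p$, put
\[
P_sh(\theta)=\E\Big\{A^{s/2}h\Big(\frac{F\theta+\eta\bm v}{\sqrt A}\Big)\Big\},
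\]
where the integrand is $0$ when $A=0$. This is a holomorphic family of bounded operators on $C^r$. For $0\le x\le1$ and $|\theta|\le r_0\sqrt{1-x}$, write
\begin{equation}\label{taylor}
(1-x)^{s/2}h\Big(\frac{\theta}{\sqrt{1-x}}\Big)=\sum_{l=0}^nx^lD_{l,s}h(\theta)+\mathcal R_sh(x,\theta),\qquad D_{l,s}=(-1)^l\binom{(s-\theta\cdot\nabla)/2}{l},
\end{equation}
where the left side is $0$ at $x=1$. Then $|\mathcal R_sh(x,\theta)|\le C\|h\|_{C^r}x^r$, locally uniformly in $s$. For $x\le1/2$ this is Taylor's theorem, and for $x>1/2$ all the other terms in \eqref{taylor} are bounded. By \eqref{rec} and stationarity, $\M_s(P_sh)$ is the expectation of $Z^s$ times the left side of \eqref{taylor} at $(x,\theta)=(Z^{-2},\Theta)$. Hence, for $0<\Re s<\kappa$,
\begin{equation}\label{star}
\M_s\big((P_s-1)h\big)=\N_s(h):=\sum_{l=1}^n\M_{s-2l}(D_{l,s}h)+\E\{Z^s\mathcal R_sh(Z^{-2},\Theta)\}.
\end{equation}
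The last term is holomorphic on $H_r^+=H_r\cap\{\Re s>0\}$. The operator $D_{l,s}$ maps $C^r$ into $C^{r-l}$, and $s-2l\in H_{r-l}$ when $s\in H_r$. So $\N_s$ is meromorphic on $H_r^+$ by the induction hypothesis. For $n=0$ the sum is empty and no hypothesis is needed.

The operator $P_s$ preserves the space $\mathcal P_n$ of polynomials of degree at most $n$, and is block triangular with respect to the degree. Apart from zeros, its eigenvalues on $\mathcal P_n$ are $a(s)$, which comes from the constants, and numbers of the form
\begin{equation}\label{eig}
\lambda_{i_1}\cdots\lambda_{i_j}\,a(s-j),\qquad1\le j\le n.
\end{equation}
By \eqref{contr}, all of them have modulus less than one for real $s\in(0,\kappa)$. Thus the inverse of $P_s-1$ on $\mathcal P_n$ is meromorphic on $H_r^+$, and
\begin{equation}\label{poly}
\M_s(Q)=\N_s\big((P_s-1)^{-1}Q\big),\qquad Q\in\mathcal P_n,
\end{equation}
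continues $\M_s$ on $\mathcal P_n$.

Next, $C^r=\mathcal P_n\oplus C_0^r$, where $C_0^r$ consists of the functions whose Taylor polynomial of degree $n$ at the origin vanishes. Let $[h]$ be the H\"older seminorm of exponent $r-n$ of the $n$th derivative of $h$, viewed as a multilinear form. It vanishes on $\mathcal P_n$ and is an equivalent norm on $C^r_0$. The chain rule gives $[P_sh]\le\varrho^ra(\Re s-r)[h]$ when $\beta>0$, and $[P_sh]=0$ when $\beta=0$. By \eqref{contr}, $P_s-1$ is invertible on $C^r/\mathcal P_n$ for all $s\in H_r^+$. So every $h\in C^r$ can be written as $h=(P_s-1)h_s+Q_s$, where $h_s\in C_0^r$ and $Q_s\in\mathcal P_n$ are obtained from $h$ by holomorphic families of bounded operators. The formula
\[
\M_s(h)=\N_s(h_s)+\M_s(Q_s)
\]
gives the continuation. Under \eqref{order}, the first term has order at most $d$ at $s_0$ by induction, and the second has order at most $d$ by assumption. Finally, the extensions for different $r$ agree by the identity theorem.
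\end{proof}

\begin{lemma}\label{lem2}
Assume (C1) and (C2). Let $g$ be bounded with $\E\{g(\eta)|X_t\}=0$, and put $g_k=\E\{g(\eta)\eta^k\}$. If $N$ is an integer with $1\le N<p$ and \eqref{order} holds with $s_0=N$, then
\[
\sum_{j=0}^N\binom Njg_{N-j}\lim_{s\to N}(s-N)^dM_j(s)=0.
\]
\end{lemma}

\begin{proof}
For $x\ge0$, let $\phi_x(\theta)=\E\{g(\eta)e^{ix\eta}\}e^{ix\bm u^\top\theta}$. Since $g_0=0$ and $p>1$, we have $|\phi_x|\le C\min(x,1)$. Since $\eta$ is independent of $(Z,\Theta)$, the hypothesis gives $\E\{\phi_{yZ}(\Theta)\}=0$ for all $y>0$. Multiply by $y^{-s-1}$, integrate, and substitute $x=yZ$. By Fubini's theorem,
\begin{equation}\label{mel}
\M_s\Big(\int_0^\infty\phi_x\,x^{-s-1}dx\Big)=0\qquad\text{for }0<\Re s<\min(1,\kappa).
\end{equation}
Choose $\epsilon\in(0,1)$ with $N+\epsilon<p$, and let $Q_n(\theta)=\E\{g(\eta)(\eta+\bm u^\top\theta)^n\}$. Put
\[
\tilde\phi_x=\phi_x-I(x\le1)\sum_{n=1}^N\frac{(ix)^n}{n!}Q_n,\qquad \Psi_s=\int_0^\infty\tilde\phi_x\,x^{-s-1}dx.
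\]
The $C^r$ norm of $\tilde\phi_x$ is $O(x^{N+\epsilon})$ for $x\le1$ and $O(x^r)$ for $x>1$. So $\Psi_s$ is holomorphic with values in $C^r$ for $r<\Re s<N+\epsilon$. By Lemma~\ref{lem1}, $\M_s(\Psi_s)$ is meromorphic for $r<\Re s<\min(N+\epsilon,r+\kappa)$. As $r$ varies, these strips cover $0<\Re s<N+\epsilon$. Therefore \eqref{mel} continues to the identity
\[
\sum_{n=1}^N\frac{i^n\M_s(Q_n)}{n!\,(n-s)}+\M_s(\Psi_s)=0,\qquad0<\Re s<N+\epsilon.
\]
By Lemma~\ref{lem1}, $\M_s(\Psi_s)$ and each $\M_s(Q_n)$ have order at most $d$ at $N$. Multiplying by $(s-N)^{d+1}$ and letting $s\to N$, we get $\lim(s-N)^d\M_s(Q_N)=0$, which is the claim.
\end{proof}

\begin{lemma}\label{lem3}
Assume (C1) and (C2), and let $s\in(0,p)$ be real. If $s\in\{\kappa,\kappa+2,\kappa+4,\dots\}$, then $M_0$ has a simple pole at $s$. Otherwise $M_0$ is holomorphic at $s$ and $M_0(s)\ne0$.
\end{lemma}

\begin{proof}
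We have $M_0(s)>0$ for $s<\kappa$, so assume $\kappa<p$. For $n\ge1$, let
\[
T_n(s,x)=(1-x)^{s/2}-\sum_{l=0}^{n-1}\binom{s/2}{l}(-x)^l=O(x^n).
\]
Taking $h=1$ in \eqref{star} and continuing analytically, we get
\begin{equation}\label{M0}
\{a(s)-1\}M_0(s)=\sum_{l=1}^{n-1}(-1)^l\binom{s/2}{l}M_0(s-2l)+\E\{Z^sT_n(s,Z^{-2})\}
\end{equation}
for $0<\Re s<\min(p,\kappa+2n)$.

We claim that $M_0$ is holomorphic and has sign $(-1)^n$ at every real $s<p$ in $(\kappa+2n-2,\kappa+2n)$. For such $s$ we have $a(s)>1$ and $s/2>n-1$, so $\binom{s/2}{l}>0$ for $l\le n$. The $n$th derivative of $(1-x)^{s/2}$ then has sign $(-1)^n$ on $(0,1)$, and so does $T_n(s,x)$ on $(0,1]$. By induction, $M_0(s-2l)$ has sign $(-1)^{n-l}$ for $1\le l<n$. Thus every term on the right of \eqref{M0} has sign $(-1)^n$, and the claim follows.

Equation \eqref{M0} also shows, by induction, that $M_0$ has order at most one at each $\kappa+2n<p$. Let $L_n$ be the residue there. Then
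\begin{gather*}
a'(\kappa)L_0=\E\{Z^\kappa T_1(\kappa,Z^{-2})\}<0,\\
\{a(\kappa+2n)-1\}L_n=\sum_{l=1}^n(-1)^l\binom{\kappa/2+n}{l}L_{n-l},\qquad n\ge1.
\end{gather*}
Hence $(-1)^nL_n<0$ for every such $n$, which completes the proof.
\end{proof}

We now turn to the negative result. An \emph{exponential polynomial} is a finite linear combination of functions $x^je^{-sx}$ with $s\in\mathbb C$. Call a smooth function $f$ \emph{expandable} if, for every $L>0$, there is an exponential polynomial $f_L$ such that $f-f_L$ and all its derivatives are $O(e^{-Lx})$ as $x\to\infty$.

\begin{lemma}\label{lem4}
In model \eqref{dar}, let $\eta_t$ be a nonzero multiple of a Student $t$ variable with $\nu>0$ degrees of freedom. Then $\tau=\arsinh(\sqrt{\alpha/\omega}\,R_t)$ has a positive, even, smooth and expandable density $f$, and
\begin{equation}\label{logder}
|f^{(j)}|\le C_jf\qquad\text{for all }j\ge1.
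\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\sqrt\alpha\,\eta_{t+1}$, with density $f_\zeta$. For small $\epsilon>0$ we have $\E|\rho+\zeta|^\epsilon<1$ and
\[
\E(|R_{t+1}|^\epsilon|R_t)\le\E|\rho+\zeta|^\epsilon\,|R_t|^\epsilon+C.
\]
The transition density is positive and continuous. By the drift criterion (Meyn and Tweedie (1993), Chapter 15), the stationary law exists, is unique, and has a finite moment of order $\epsilon$. By uniqueness it is symmetric. The variable $\Sigma=\sinh\tau$ has the same law as $\rho\Sigma+\zeta\cosh\tau$, so its density is
\[
f_\Sigma(x)=\E\Big\{\frac1{\cosh\tau}f_\zeta\Big(\frac{x-\rho\Sigma}{\cosh\tau}\Big)\Big\}>0.
\]
We have $|f_\zeta^{(j)}(y)|\le C_j(1+|y|)^{-j}f_\zeta(y)$ and $\cosh\tau+|x-\rho\Sigma|\ge\max(1,|x|)$. Hence $|f_\Sigma^{(j)}(x)|\le C_j(1+|x|)^{-j}f_\Sigma(x)$. Since $f(x)=f_\Sigma(\sinh x)\cosh x$, this gives \eqref{logder}.

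Call a meromorphic function \emph{rapid} on a vertical strip if it has finitely many poles there and decays, uniformly, faster than every power of $|\Im s|$. For $|x|\le1$, let
\[
m(s,x)=\E|x+\zeta|^s=\int_0^\infty y^s\{f_\zeta(y-x)+f_\zeta(y+x)\}dy.
\]
For large $y$, the expression in braces is $y^{-\nu-1}$ times a convergent power series in $1/y$. So $m$ continues to $\Re s>0$ with at most simple poles at $\nu,\nu+1,\dots$. Repeated integration by parts in $\ln y$ shows that $m$ and its $x$-derivatives are rapid on every strip $\epsilon/2\le\Re s\le L$, uniformly in $x$.

Let $T(s)=\E|\Sigma|^s$ and $T_+(s)=\E\{|\Sigma|^sI(|\Sigma|>1)\}$. The function $T_+$ is bounded and holomorphic on $\Re s<\epsilon$, and $T-T_+$ is bounded and holomorphic on $\Re s>0$. By stationarity,
\[
T(s)=\E\big\{(1+\Sigma^2)^{s/2}\,m\big(s,\rho|\Sigma|(1+\Sigma^2)^{-1/2}\big)\big\},\qquad0<\Re s<\epsilon.
\]
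On $\{|\Sigma|>1\}$ the integrand is $|\Sigma|^s$ times a smooth function of $\Sigma^{-2}\in[0,1]$. Taylor's formula therefore gives, for every $n\ge1$,
\begin{equation}\label{T}
T(s)=\sum_{l=0}^{n-1}m_l(s)T_+(s-2l)+\tilde m_n(s),
\end{equation}
where the $m_l$ and $\tilde m_n$ are rapid on $\epsilon/2\le\Re s\le2n$. In particular, $1-m_0(s)\to1$ as $|\Im s|\to\infty$. We can thus solve \eqref{T} for $T_+(s)$ on successive strips of width two. It follows that, on every strip $\epsilon/2\le\Re s\le L$, the function $T_+$ is meromorphic, has finitely many poles, and is bounded for large $|\Im s|$. By \eqref{T} again, $T$ is rapid on these strips.

The density of $\ln|\Sigma|$ is $h(x)=(2\pi i)^{-1}\int_{\Re s=\epsilon/2}T(s)e^{-sx}ds$. Moving the line of integration to the right and collecting residues shows that $h$ is expandable. For $x>0$ we have $f(x)=\frac12h(\ln\sinh x)\coth x$. Both $\ln\sinh x-x$ and $\coth x$ are convergent power series in $e^{-2x}$, so $f$ is expandable.
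\end{proof}

\begin{lemma}\label{lem5}
Let $\tau$ have a positive, even, smooth and expandable density $f$ satisfying \eqref{logder}. For every $L\ge2$ there is a real even function $\psi$, not almost everywhere zero, such that $|\psi(y)|\le C(1+|y|)^{-L}$ and
\begin{equation}\label{null}
\int_{-\infty}^\infty\psi(y)\,\P(y\cosh\tau+\sinh\tau\in D)\,dy=0\qquad\text{for all Borel sets }D.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find a complex $\psi$ and take its real or imaginary part. For even $\psi$, the measure in \eqref{null} is symmetric and has no atom at $0$. So we need only consider $D\subset(0,\infty)$.

\smallskip
\noindent\emph{Step 1: an Abel equation.} On $[-1,1]$, let $\psi$ be a bounded even function $\psi_0$ supported in $[-1/2,1/2]$. For $|y|<1$ we have $y\cosh\tau+\sinh\tau=\sqrt{1-y^2}\sinh(\tau+\artanh y)$. So the contribution of $\psi_0$ to \eqref{null} has the smooth density
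\[
J_0(x)=\int\psi_0(y)\,f\Big(\arsinh\frac{x}{\sqrt{1-y^2}}-\artanh y\Big)\frac{dy}{\sqrt{x^2+1-y^2}}.
\]
On the logarithmic scale this density becomes $J(x)=e^xJ_0(e^x)$.

The values $y<-1$ contribute nothing to $(0,\infty)$. For $y>1$, write
\[
y=\sqrt{1+e^{2u}},\qquad\psi(\pm y)=ye^{-2u}\phi(u),\qquad\xi(u)=\arsinh(e^{-u}).
\]
Then $\psi(y)dy=\phi(u)du$ and $y\cosh\tau+\sinh\tau=e^u\cosh(\tau+\xi(u))$. For $\xi\ge0$, the density of $\ln\cosh(\tau+\xi)$ at $w>0$ is
\[
k(w,\xi)=\vartheta'(w)\{f(\vartheta(w)-\xi)+f(\vartheta(w)+\xi)\},\qquad\vartheta(w)=\arcosh(e^w),
\]
and we set $k=0$ for $w\le0$. It is therefore enough to find $\psi_0\ne0$ and $\phi$ such that $|\phi(u)|\le Ce^{-L|u|}$ and
\begin{equation}\label{abel}
\int_{-\infty}^xk(x-u,\xi(u))\phi(u)\,du+J(x)=0\qquad\text{for almost all }x.
\end{equation}

\smallskip
\noindent\emph{Step 2: removing the slowly decaying terms.} Let $L'=L+3$. There is a monic polynomial $\Pi$ of some degree $n\ge2$, not depending on $\psi_0$, such that for $w\ge1$ and $\xi\ge0$,
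\begin{equation}\label{Pi}
|\Pi(\partial)J(w)|\le Ce^{-L'w},\qquad|\Pi(\partial_w)\partial_\xi^jk(w,\xi)|\le Ce^{C\xi-L'w}\quad(j=0,1).
\end{equation}
To see this, replace $f$ by $f_{L'}$ in $J$ and $k$. The errors and all their derivatives obey these bounds. Next, the functions $\vartheta(w)-w$, $\vartheta'(w)$, $\arsinh(e^w/\sqrt{1-y^2})-w$ and $e^w(e^{2w}+1-y^2)^{-1/2}$ are convergent power series in $e^{-2w}$, uniformly in $|y|\le1/2$. After expanding and truncating, with errors of the same size, we are left with linear combinations of finitely many fixed functions $w^je^{-sw}$. Choose $\Pi(\partial)$ to annihilate them.

\smallskip
\noindent\emph{Step 3: an equation of the second kind.} For $a>0$, let $G_a(w)=w^{a-1}e^{-L'w}I(w>0)/\Gamma(a)$. Then $G_a*G_{a'}=G_{a+a'}$ and $(\partial+L')G_1=\delta$, the unit mass at $0$. Define $\Omega h=\Pi(\partial)(G_{n-1/2}*h)$ in the sense of distributions. We claim that
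\[
\Omega k(\cdot,\xi)=c(\xi)\delta+K(\cdot,\xi),\qquad c(\xi)=\sqrt{2\pi}f(\xi),
\]
where $K$ is a function that vanishes for $w<0$ and satisfies
\begin{equation}\label{K}
|K(w,\xi)|\le Cc(\xi)e^{Cw},\qquad|K(w,\xi)|+|\partial_\xi K(w,\xi)|\le Ce^{C\xi-(L+2)w}.
\end{equation}

By \eqref{logder}, $|f^{(j)}(\xi\pm\vartheta)|\le C_jf(\xi)e^{C\vartheta}$ for $\vartheta\ge0$ and $j\ge0$. The expression in braces in $k$ is a smooth even function of $\vartheta$, and $\vartheta(w)^2$ is smooth on $[0,\infty)$ with $\vartheta(w)^2\sim2w$ at $0$. So $\sqrt w\,k(w,\xi)$ is smooth up to $w=0$, where it equals $\sqrt2f(\xi)$. Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $k_1=\chi k-c(\xi)G_{1/2}$. Then $k_1(0+,\xi)=0$, and both $(\partial_w+L')k_1$ and its $\xi$-derivative are bounded by $Cf(\xi)G_{1/2}$. Also $\Pi(\partial)G_n=\delta+G$, where $G$ is a linear combination of $G_1,\dots,G_n$. Therefore
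\[
\Omega k=(\delta+G)*\{c(\xi)\delta+G_{1/2}*(\partial_w+L')k_1\}+G_{n-1/2}*\Pi(\partial_w)\{(1-\chi)k\}.
\]
Since $G_{1/2}*G_{1/2}=G_1$, the first term is $c(\xi)\delta$ plus a function obeying both bounds in \eqref{K}. The second term obeys the first bound by the estimate on $f^{(j)}(\xi\pm\vartheta)$, and the second bound by \eqref{Pi}. This proves the claim. We will solve
\begin{equation}\label{volt}
c(\xi(x))\phi(x)+\int_{-\infty}^xK(x-u,\xi(u))\phi(u)\,du+\Omega J(x)=0.
\end{equation}

\smallskip
\noindent\emph{Step 4: a solution that decays at $-\infty$.} Fix an integer $\Lambda$ that is large compared with $L$ and the constants in \eqref{K} and \eqref{logder} used so far. Restrict $\psi_0$ to the subspace on which $J_0$ vanishes to order $\Lambda$ at $0$. This imposes finitely many linear conditions, so the subspace has infinite dimension. On it, $\Omega J(x)$ is $O(e^{\Lambda x})$ for $x\le0$, and is $O(e^{-(L+2)x})$ for $x\ge0$ by \eqref{Pi}.

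Regard $c(\xi(x))\phi(x)$ as the unknown in \eqref{volt}, and use the supremum norm with weight $e^{-\Lambda x}$. By the first bound in \eqref{K}, the integral operator has norm at most $C/(\Lambda-C)<1$. So \eqref{volt} has a solution $\phi$ that depends linearly on $\psi_0$. We have $c(\xi)\ge C^{-1}e^{-C\xi}$ and $\xi(x)\le\min(|x|+1,e^{-x})$. Hence $\phi(x)=O(e^{\Lambda x})$ for $x\ge0$, and
\begin{equation}\label{left}
\phi(x)=O(e^{(\Lambda-C)x})\qquad\text{for }x\le0,
\end{equation}
with $C$ independent of $\Lambda$.

\smallskip
\noindent\emph{Step 5: decay at $+\infty$.} Suppose that $\gamma>-L$ and that $\phi(x)=O(e^{\gamma x})$ on $x\ge0$ for all $\psi_0$ in a space of infinite dimension. By \eqref{volt}, \eqref{left}, the second bound in \eqref{K}, and $\xi(u)\le e^{-u}$,
\begin{equation}\label{conv}
h(x):=c(0)\phi(x)+\int_0^xK(x-u,0)\phi(u)\,du=O(e^{(\gamma-1)x}),\qquad x\ge0.
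\end{equation}
Taking Laplace transforms on $[0,\infty)$ gives $\Delta(z)\hat\phi(z)=\hat h(z)$ for $\Re z>\gamma$, where
\[
\Delta(z)=c(0)+\int_0^\infty K(w,0)e^{-zw}dw.
\]
Let $\gamma'=\gamma-1/2$. The function $\Delta$ is holomorphic for $\Re z>-L-2$, and it tends to $c(0)>0$ as $|z|\to\infty$ in the half-plane $\Re z\ge\gamma'$. So it has finitely many zeros in that half-plane. Require $\hat h$ to vanish at these zeros, with their multiplicities. These are finitely many linear conditions on $\psi_0$. Under them, $\hat h/\Delta$ belongs to the Hardy space $H^2$ of the half-plane, because $\hat h$ does. By the Paley--Wiener theorem, $e^{-\gamma'x}\phi(x)$ is square integrable on $[0,\infty)$. The Cauchy--Schwarz inequality in \eqref{conv} now gives $\phi(x)=O(e^{\gamma'x})$.

Start from $\gamma=\Lambda$ and repeat this argument finitely many times. We obtain a space of functions $\psi_0$, still of infinite dimension, for which $|\phi(x)|\le Ce^{-L|x|}$ on the whole line. Take $\psi_0\ne0$ in this space.

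It remains to deduce \eqref{abel}. Its left side is an integrable function, since $k(\cdot,\xi)$ is a probability density. By Fubini's theorem, \eqref{K} and \eqref{left}, its Fourier transform multiplied by $\Pi(iz)(iz+L')^{1/2-n}$ is the Fourier transform of the left side of \eqref{volt}, which is zero. The multiplier has finitely many real zeros, so \eqref{abel} holds.
\end{proof}

\noindent\textbf{Remark 1.} When $Z$ has all moments, Lemma~\ref{lem2} reduces to the moment identity behind Lemma~3 of Peng and Qi (2025), and Lemma~\ref{lem3} reduces to $\E(Z^s)>0$. In general the continued moments are not positive. For example, if $p>2$ and $\E(\eta^2)=1$, then $M_0(2)=1/(1-\alpha-\beta)$. This is negative when $\alpha+\beta>1$, and it becomes a pole in the integrated case $\alpha+\beta=1$. What matters below is only that it is never zero.

\smallskip
\noindent\textbf{Remark 2.} Lemma~\ref{lem5} rests on the dependence between location and scale. For $y>1$, the smallest value of $y\cosh\tau+\sinh\tau$ is $\sqrt{y^2-1}$, and these values already fill $(0,\infty)$. So the values of $\psi$ on $|y|>1$ suffice to solve \eqref{null}, and its values near the origin are left free. Each polynomial rate of decay of $\psi$ uses up only finitely many dimensions of this freedom.

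\bigskip

First, we treat a general filter and an innovation that need not be symmetric.

\begin{theorem}\label{thm1}
Assume \eqref{QR}, \eqref{garch}, (C1), (C2) and

\smallskip
\noindent (C3): $\lambda_{i_1}\cdots\lambda_{i_j}\,\E\{(\beta+\alpha\eta_t^2)^{n/2}\}\ne1$ for all $j\ge1$, all $i_1,\dots,i_j\in\{1,\dots,m\}$, and all integers $1\le n<p$.
\smallskip

\noindent If \eqref{con1} holds, then $\E[\{I(\varepsilon_t\le0)-q\}\eta_t^k]=0$ for all integers $0\le k<p$. Consequently, if $\eta_t$ has all moments and they determine its law, then
\[
\P(U_t\le0|X_t)=q\quad\text{if and only if}\quad\P(\varepsilon_t\le0|\eta_t)=q.
\]
\end{theorem}

\begin{proof}
Let $g(\eta)=\P(\varepsilon_t\le0|\eta)-q$. Since $(\varepsilon_t,\eta)$ is independent of $(Z,\Theta)$, we have $\P(U_t\le0|X_t)-q=\E\{g(\eta)|X_t\}$. So \eqref{con3} implies \eqref{con1}.

Conversely, assume \eqref{con1}. Then $g_0=0$. Suppose that $g_k\ne0$ for some integer $k<p$, and take the smallest such $k$. At an integer $s\in[1,k]$, no number in \eqref{eig} equals one. This follows from (C3) when $j<s$, and from \eqref{contr} when $j\ge s$. Thus the inverse of $P_s-1$ on $\mathcal P_n$ is holomorphic at these integers, except at $s=\kappa$, where it has order at most one because $a'(\kappa)>0$.

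Put $d=1$ if $k\in\{\kappa,\kappa+2,\dots\}$, and $d=0$ otherwise. The operators $D_{l,s}$ preserve polynomials, and $\N_s$ is holomorphic at $\kappa$ when $\kappa<p$. Applying \eqref{poly} with large $r$, successively at the positive integers $\dots,k-4,k-2,k$, we see that \eqref{order} holds with $s_0=k$. Lemma~\ref{lem2} now gives $g_k\lim_{s\to k}(s-k)^dM_0(s)=0$. The limit is nonzero by Lemma~\ref{lem3}, which is a contradiction.

Finally, let $p=\infty$. Since $|g|\le1$, the measure $\{1+g(y)\}\P(\eta\in dy)$ is a probability measure with the same moments as $\eta$. If these moments determine the law, then $g(\eta)=0$ almost surely.
\end{proof}

Condition (C3) is vacuous when $b$ is a polynomial. This gives the last two cases listed in the Introduction. For a stationary ARMA predictor, (C3) removes a countable union of proper algebraic sets of autoregressive coefficients, which is a null set. Second, we remove these exceptions for the ARMA(1,1)-GARCH(1,1) model with a symmetric innovation. No symmetry is required of the joint law of $(\varepsilon_t,\eta_t)$.

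\begin{theorem}\label{thm2}
Assume \eqref{QR} and \eqref{garch}, with $e_t=V_t+c_1V_{t-1}$, $\rho^2<\beta$, and $\{X_t\}$ stationary. Assume that $\eta_t$ has all moments and that they determine its law. If $\eta_t$ is symmetric, or if $\rho\le0$, then \eqref{con1} and \eqref{con3} are equivalent.
\end{theorem}

\begin{proof}
If $\rho=0$ or $\rho+c_1=0$, Theorem~\ref{thm1} applies. Otherwise take the scalars $F=\rho$, $\bm u=1$ and $\bm v=\rho+c_1$, so that $M_j(s)=\M_s(\theta^j)$. Apply \eqref{star} to $h=\theta^j$ with large $r$. Near a positive integer $N$, it reads
\begin{equation}\label{Mj}
\{\rho^ja(s-j)-1\}M_j(s)=\sum_{1\le l<N/2}(-1)^l\binom{(s-j)/2}{l}M_j(s-2l)+\sum_{i<j}\gamma_{ij}(s)M_i(s)+\gamma_j(s),
\end{equation}
where the $\gamma_{ij}$ and $\gamma_j$ are holomorphic.

As before, assume \eqref{con1}, and suppose that $k\ge1$ is the smallest integer with $g_k\ne0$. It suffices to reach a contradiction. For $N\in\{k,k+2,\dots\}$, let $d(N)$ be the largest order of a pole of any $M_j$ at any of the points $N,N-2,\dots$, with $d(N)=0$ if there is no such pole. It is finite by Lemma~\ref{lem1}, and \eqref{order} holds with $s_0=N$ and $d=d(N)$. If $d(k)=0$, Lemma~\ref{lem2} gives $g_kM_0(k)=0$, contrary to Lemma~\ref{lem3}. So $d(N)\ge1$ for all $N$. Let $j(N)$ be the smallest $j$ for which $M_j$ has a pole of order $d(N)$ at one of these points, and let $N_0(N)>0$ be the smallest point at which $M_{j(N)}$ has such a pole.

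Fix $N$, and write $d$, $j$ and $N_0$ for these three numbers. At $N_0$, the right side of \eqref{Mj} has order at most $d-1$. Hence
\begin{equation}\label{res}
\rho^ja(N_0-j)=1.
\end{equation}
By \eqref{contr}, this forces $N_0-j\ge\kappa$. Moreover, $j$ is even. For $\rho<0$ this follows from \eqref{res}, and for symmetric $\eta_t$ it holds because $M_j\equiv0$ for odd $j$.

For $0\le n\le(N-N_0)/2$, let $L_n$ be the coefficient of $(s-N_0-2n)^{-d}$ in the Laurent series of $M_j$ at $N_0+2n$. Then $L_0\ne0$. By \eqref{Mj} and the minimality of $j$ and $N_0$,
\[
\{\rho^ja(N_0-j+2n)-1\}L_n=\sum_{l=1}^n(-1)^l\binom{(N_0-j)/2+n}{l}L_{n-l},\qquad n\ge1.
\]
The factor on the left is positive by \eqref{res}, since $a$ is strictly increasing on $[\kappa,\infty)$. The binomial coefficients are positive too. By induction, $(-1)^nL_n/L_0>0$. Therefore
\begin{equation}\label{exact}
M_{j(N)}\text{ has a pole of order exactly $d(N)$ at $N$ itself.}
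\end{equation}

Next we show that $j(N+2)\ge j(N)$. Suppose that $j'=j(N+2)<j$. The minimality of $j$ forces $N_0(N+2)=N+2$. Then \eqref{res} gives
\[
1=\rho^{j'}a(N+2-j')>\rho^ja(N_0-j)=1,
\]
which is impossible.

Now consider the sequence $N-j(N)$ for $N=k,k+2,\dots$. Its terms have the parity of $k$, its first term is at most $k$, and it increases by at most two at each step. It is unbounded above, since otherwise $j(N)\to\infty$ while $a(N_0(N)-j(N))$ stays bounded, contrary to \eqref{res}. So $N-j(N)=k$ for some $N$.

Apply Lemma~\ref{lem2} at this $N$ with $d=d(N)$. The terms with $j<j(N)$ vanish by the definition of $j(N)$. The terms with $j>j(N)$ vanish because $g_{N-j}=0$. The remaining term is nonzero by \eqref{exact} and $g_k\ne0$. This contradiction proves the theorem.
\end{proof}

Third, we show that the equivalence fails for Student $t$ innovations. Since $\nu$ is arbitrary below, no finite number of moments of $\eta_t$ is enough for the equivalence in Theorem~\ref{thm1}.

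\begin{theorem}\label{thm3}
Let $X_t$ follow \eqref{dar}, where $\eta_t$ is a nonzero multiple of a Student $t$ variable with $\nu>0$ degrees of freedom, and let $q\in(0,1)$. If $\rho+c_1\ne0$, there are errors $U_t$ in model \eqref{QR} such that $\P(U_t\le0|X_t)=q$ for every $t$, while $\P(\varepsilon_t\le0|\eta_t)\ne q$ with positive probability. If $\rho+c_1=0$, then \eqref{con1} and \eqref{con3} are equivalent.
\end{theorem}

\begin{proof}
We have $X_t=\mu/(1-\rho)+\sigma_t\eta_t+(\rho+c_1)R_{t-1}$. Theorem~2 and Remark~2 of Peng and Qi (2025) show that $\P(\varepsilon_t\le0|\sigma_t\eta_t)=q$ is equivalent to \eqref{con3} whenever $\sigma_t$ is independent of $(\varepsilon_t,\eta_t)$ and bounded below by a positive constant. Since $\sigma_t\ge\sqrt\omega$, this settles the case $\rho+c_1=0$.

Let $\rho+c_1\ne0$. Put $\tilde\eta_t=\sqrt\alpha\,\eta_t/(\rho+c_1)$ and $\tau=\arsinh(\sqrt{\alpha/\omega}\,R_{t-1})$. These two variables are independent, and
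\[
X_t=\frac\mu{1-\rho}+(\rho+c_1)\sqrt{\frac\omega\alpha}\,(\tilde\eta_t\cosh\tau+\sinh\tau).
\]
By Lemmas~\ref{lem4} and~\ref{lem5}, there is a nonzero $\psi$ satisfying \eqref{null} with $|\psi(y)|\le C(1+|y|)^{-\nu-2}$. The density $\tilde f$ of $\tilde\eta_t$ is at least $C^{-1}(1+|y|)^{-\nu-1}$. After multiplying $\psi$ by a small constant, $g=\psi/\tilde f$ satisfies $|g|\le\min(q,1-q)/2$. Equation \eqref{null} says that $\E\{g(\tilde\eta_t)|X_t\}=0$.

Let $\{\varepsilon_t^*\}$ be independent standard normal variables, independent of $\{R_t\}$, and let $\Phi$ be their distribution function. Define
\[
U_t=\varepsilon_t=\varepsilon_t^*-\Phi^{-1}\big(q+g(\tilde\eta_t)\big).
\]
The vectors $(\varepsilon_t,\eta_t)$ are identically distributed, and each is independent of the past. We have $\P(\varepsilon_t\le0|\eta_t)=q+g(\tilde\eta_t)$, which differs from $q$ with positive probability. On the other hand, $\P(U_t\le0|X_t)=q+\E\{g(\tilde\eta_t)|X_t\}=q$ for every $t$.
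\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} Adrian, T. and Brunnermeier, M.K. (2016). CoVaR. \emph{American Economic Review} 106, 1705--1741.
\bibitem{ADM} Alsmeyer, G., Damek, E. and Mentemeier, S. (2013). Precise tail index of fixed points of the two-sided smoothing transform. In \emph{Random Matrices and Iterated Random Functions}. Springer. arXiv:1206.3970.
\bibitem{Bo} Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.
\bibitem{BK} Borkovec, M. and Kl\"uppelberg, C. (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. \emph{Annals of Applied Probability} 11, 1220--1241.
\bibitem{DH} D'Haultfoeuille, X. (2011). On the completeness condition in nonparametric instrumental problems. \emph{Econometric Theory} 27, 460--471.
\bibitem{FGD} Flajolet, P., Gourdon, X. and Dumas, P. (1995). Mellin transforms and asymptotics: harmonic sums. \emph{Theoretical Computer Science} 144, 3--58.
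\bibitem{Go} Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} 1, 126--166.
\bibitem{GV} Gorenflo, R. and Vessella, S. (1991). \emph{Abel Integral Equations}. Lecture Notes in Mathematics 1461. Springer.
\bibitem{HS} Hu, Y. and Shiu, J.-L. (2018). Nonparametric identification using instrumental variables: sufficient conditions for completeness. \emph{Econometric Theory} 34, 659--693.
\bibitem{Ke} Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} 131, 207--248.
\bibitem{Ko} Koenker, R. (2005). \emph{Quantile Regression}. Cambridge University Press.
\bibitem{Le} Lee, J.H. (2016). Predictive quantile regression with persistent covariates: IVX-QR approach. \emph{Journal of Econometrics} 192, 105--118.
\bibitem{Li} Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. \emph{Journal of the Royal Statistical Society, Series B} 66, 63--78.
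\bibitem{Ma} Mattner, L. (1993). Some incomplete but boundedly complete location families. \emph{Annals of Statistics} 21, 2158--2162.
\bibitem{MT} Meyn, S.P. and Tweedie, R.L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.
\bibitem{Ne} Nelson, D.B. (1990). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6, 318--334.
\bibitem{PQ} Peng, L. and Qi, Y. (2025). A simplified condition for quantile regression. \emph{Statistics and Probability Letters} 224, 110444.
\bibitem{Xi} Xiao, Z. (2009). Quantile cointegrating regression. \emph{Journal of Econometrics} 150, 248--260.
\end{thebibliography}

\end{document}
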